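# Addressing Unbounded Derivatives in Root-Based Optimization: Sharp Step Sizes for Perturbed, Clamped Gradient Descent on Semialgebraic Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Objectives built from the roots of a monic polynomial, such as collision times, become continuous once complex roots are allowed, but their derivatives blow up where roots merge. Johnson and Fedkiw proposed clamping the size of such derivatives while keeping their direction. We prove that this principle works for every continuous semialgebraic objective, with no Lipschitz assumption. The method we analyze clamps the norm of the gradient at a fixed level, evaluates the gradient at a point randomly displaced on the scale of the step, and uses step sizes proportional to $k^{-\gamma}$.

If $0<\gamma\le 1/2$, then almost surely on bounded runs the objective values converge and every accumulation point is critical. Here a point is critical if it admits no Lipschitz descent field, which is Clarke criticality wherever the objective is locally Lipschitz. For locally $\beta$-Hölder objectives the range extends to $\gamma\le 1/(2-\beta)$. The first bound is sharp, and so is the second for rational $\beta\in(0,1)$. In particular, every square-summable power schedule fails on some objective. As an application, when $\gamma\le d/(2d-1)$ and a restart safeguard is used, the method almost surely steers the roots of a real monic polynomial of any degree $d$ to any prescribed distinct real values, from any initial guess.

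## 1. Introduction

Gradient-based training is now routinely applied to physical simulators, and the resulting objectives inherit the singularities of the physics, see e.g. [1]. Collisions are a standard example. The time at which a vertex meets a triangle is a root of a cubic [2], and the derivative of a root is unbounded where two real roots merge and become complex. Eigenvalues of nonsymmetric matrices behave in the same way. The usual response is to clamp, or clip, the gradient [3] and continue.

The standard convergence theory does not cover this situation. Davis, Drusvyatskiy, Kakade, and Lee [4] used differential inclusions [5] to show that bounded runs of the stochastic subgradient method on *locally Lipschitz* semialgebraic functions accumulate only at Clarke critical points. Extensions to automatic differentiation [6] and momentum-type methods [7] keep the local Lipschitz assumption. So do the recent results on convergence of the iterates [8] and on rates [9], which brought Lipschitz stratifications into the subject. The analysis of clipping in [10] allows gradients that grow rapidly at infinity, but they remain bounded on bounded sets.

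Less is known when gradients blow up at finite points. Gradient sampling [11] was designed with spectral functions in mind, and Burke and Lin [12] extended its analysis to directionally Lipschitz functions. That class excludes a valley as simple as $|s|^{1/2}+u$. Even the definition of stationarity needs care, since a continuous subanalytic function can vary along a segment of points at which nearby gradients have arbitrarily short convex combinations [13].

Our starting point is the work of Johnson and Fedkiw [14]. They lift collision times to the complex plane and clamp the unbounded derivatives, arguing that optimization needs only a search direction. Their experiments on quadratics and cubics show iterates oscillating across the repeated-root barrier while creeping along it, and they leave general polynomials for future work. The underlying question is whether this creeping motion always reaches a stationary point.

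We answer the question for all continuous semialgebraic objectives, for a norm-clamped iteration with a small random perturbation (Theorem 2). Almost surely, bounded runs accumulate only at critical points when the steps decay like $k^{-\gamma}$ with $0<\gamma\le1/2$. No faster power works for the whole class, so the classical requirement $\sum\alpha_k^2<\infty$ must be reversed. For objectives built from roots of degree $d\ge2$, the exact threshold is $d/(2d-1)$, which is $2/3$ for quadratics and $3/5$ for cubics. For distinct real target roots, we also obtain global convergence in every degree, using restarts (Theorem 9). We are not aware of an earlier convergence theorem for a clamped gradient method on this class of functions.

The proof measures time by the steps that remain after clamping, and observes the iterates through smooth functions whose gradients are tangent to every singular stratum. Drusvyatskiy and Larsson [15] constructed $C^1$ functions of this kind, and smoother ones under a flatness hypothesis. We need Lipschitz gradients, and we obtain them from the stratifications of Mostowski [16] and Parusiński [17, 18]. The last stage of the proof adapts the non-escape argument of [4].

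## 2. Preliminaries

Let $x\in\mathbb R^n$ be the degrees of freedom. Consider a real monic polynomial of degree $d$ whose coefficients are locally Lipschitz semialgebraic functions of $x$, and let $r_1,\dots,r_d\in\mathbb C$ be its roots. A *root objective of degree $d$* is a function
$$f(x)=\Phi(x,r_1,\dots,r_d),\tag{1}$$
where $\Phi$ is semialgebraic, locally Lipschitz, and symmetric in the roots. Such an $f$ is semialgebraic. It is locally $1/d$-Hölder by Ostrowski's bound on the matching distance between roots [19, Ch. VIII].

More generally, let $f:\mathbb R^n\to\mathbb R$ be any continuous semialgebraic function. Then $f$ is $C^2$ outside a closed null set, and on each ball it is Hölder continuous with some positive exponent. We use these and other standard facts from [20, 21].

Fix $M,\rho,\alpha_1,\gamma>0$ and $\mu\in[0,1)$, and let $\alpha_k=\alpha_1k^{-\gamma}$. Starting from a given $x_1$ and $m_0=0$, the iteration is
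$$
\begin{aligned}
y_k&=x_k+\rho\alpha_k\xi_k, & \lambda_k&=\min\{1,\,M/|\nabla f(y_k)|\},\\
m_k&=\mu m_{k-1}+(1-\mu)\big(\lambda_k\nabla f(y_k)+\zeta_k\big), & x_{k+1}&=x_k-\alpha_km_k.
\end{aligned}\tag{2}
$$
Let $\mathcal F_k$ denote the history before step $k$. The perturbation $\xi_k$ is uniform on $[-1,1]^n$ and independent of $\mathcal F_k$, so $\nabla f(y_k)$ exists almost surely. The optional noise $\zeta_k$ is bounded by a constant and satisfies $\mathbb E[\zeta_k\mid\mathcal F_k]=0$. Plain clamped descent has $\mu=0$ and $\zeta_k=0$.

We also use a safeguard familiar from stochastic approximation [22]. In the *restarted iteration* with radius $R>|x_1|$, any step that produces $|x_{k+1}|>R$ is replaced by $x_{k+1}=x_1$ and $m_k=0$. The counter $k$ is not reset.

**Definition.** A point is *regular* if there is a Lipschitz vector field $v$ on a neighborhood of it such that $\langle v,\nabla f\rangle\ge1$ almost everywhere on that neighborhood. We then call $-v$ a descent field. A point that is not regular is *critical*.

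*Remark 2.1:* Suppose that $f$ is Lipschitz near $x$. Its Clarke subdifferential is the convex hull of the limits of nearby gradients, and any null set may be ignored in forming these limits [23, Thm. 2.5.1]. A field $v$ as above separates this hull from zero, and conversely a separating vector gives a constant field. Thus, $x$ is critical exactly when it is Clarke critical. We do not claim this equivalence at non-Lipschitz points.

*Remark 2.2:* Iteration (2) keeps the principle of [14] but differs from their implementation. They clamp the rows of the root Jacobian separately, use Adam, and do not perturb the evaluation point.

## 3. Difficulties Along a Barrier

We begin with the model problem
$$f(s,u)=|s|^\beta+u,\qquad \beta\in(0,1)\cap\mathbb Q.\tag{3}$$
For $\beta=1/d$, the first term is the modulus of the roots of $t^d-s$, so (3) is a root objective. It has no critical points, since $\partial f/\partial u=1$. An iterate bouncing across the valley $s=0$ sees a gradient of size at least about $\alpha_k^{\beta-1}$. Clamping therefore reduces its progress along the valley from $\alpha_k$ to $O(\alpha_k^{2-\beta})$.

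**Proposition 1.** *Let $f$ be given by (3), with $\mu=0$ and $\zeta_k=0$. If $\gamma>1/(2-\beta)$, then from every initial guess the iterates (2) converge almost surely to a point that is not critical.*

*Proof.* For $\gamma>1$ the steps are summable, so assume $\gamma\le1$. Write $x_k=(s_k,u_k)$, and let $\tilde s_k$ be the first coordinate of $y_k$. Then
$$s_{k+1}=s_k-\alpha_kb_k\operatorname{sign}(\tilde s_k),\qquad u_{k+1}=u_k-\alpha_k\lambda_k,$$
where $b_k=\lambda_k\beta|\tilde s_k|^{\beta-1}\le M$. Let $K=\rho+M$. There are two cases:

- If $|s_k|\le K\alpha_k$, then $|s_{k+1}|\le(K+M)\alpha_k$.
- If $|s_k|>K\alpha_k$, then $|s_{k+1}|=|s_k|-\alpha_kb_k$.

It follows that $s_k$ is bounded, and hence $b_k\ge b$ for some $b>0$. Since $\sum\alpha_k=\infty$, the first case occurs infinitely often.

Let $K'=2(K+M)$. For large $k$, we have $\alpha_k\le2\alpha_{k+1}$ and $K'(\alpha_k-\alpha_{k+1})\le b\alpha_k$. In both cases, $|s_k|\le K'\alpha_k$ then implies $|s_{k+1}|\le K'\alpha_{k+1}$. Thus $s_k$ and $\tilde s_k$ are $O(\alpha_k)$, and $\lambda_k\le M|\tilde s_k|^{1-\beta}/\beta=O(\alpha_k^{1-\beta})$. Since $\gamma(2-\beta)>1$, the series $\sum\alpha_k\lambda_k$ converges, and so does $u_k$. ∎

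*Remark 3.1:* At each point of the valley, the clamped gradients have the limits $(\pm M,0)$. The entire valley therefore consists of equilibria of the usual limiting differential inclusion. That inclusion cannot detect progress along the valley for any step sizes.

*Remark 3.2:* The direction of the gradient must be preserved. Suppose that (3) is rotated by $45^\circ$ and each gradient component is clamped separately. Near the valley both components saturate, so every step is normal to the valley and $u_k$ does not change.

## 4. Proposed Approach

Proposition 1 suggests choosing steps with $\sum\alpha_k^{2-\beta}=\infty$. This suffices regardless of how the barriers curve, touch, or intersect.

**Theorem 2.** *Let $f:\mathbb R^n\to\mathbb R$ be continuous and semialgebraic. Assume either that $0<\gamma\le1/2$, or that $f$ is locally $\beta$-Hölder with $0<\beta\le1$ and $0<\gamma\le1/(2-\beta)$.*

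*(a) Almost surely, if the iterates (2) are bounded, then $f(x_k)$ converges and every accumulation point of $(x_k)$ is critical.*

*(b) If $|x_1|<R$ and $f(x_1)<\min_{|x|=R}f(x)$, then almost surely the restarted iteration restarts only finitely often, and both conclusions of (a) hold.*

*(c) The function $f$ takes only finitely many values on the critical points in any ball.*

*Remark 4.1:* Proposition 1 shows that the bound $1/(2-\beta)$ is sharp for every rational $\beta\in(0,1)$. Taking $\beta=1/d$ shows that $d/(2d-1)$ is sharp for root objectives of degree $d\ge2$. Letting $d\to\infty$ shows that $1/2$ is sharp for the full class.

A Taylor expansion of $f$ is of no use near a barrier. In Section 5, we construct smooth functions $W$ for which $\langle\nabla W,\nabla f\rangle$ is continuous even though $\nabla f$ is unbounded. In Section 6, we expand these functions instead. After a change of time, the iterates follow a weak form of the *unclamped* gradient flow, including its sliding motion along valleys.

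## 5. Test Functions

We write $C^{1,1}$ for the functions with globally Lipschitz gradient, and we use three published results.

**(A) Lipschitz stratification.** A compact semialgebraic set $X$ can be partitioned into finitely many semialgebraic $C^1$ manifolds, called strata, so that finitely many prescribed semialgebraic subsets are unions of strata and the following holds. The union $X^j$ of the strata of dimension at most $j$ is closed. Call a vector field *tangent* on a set if at each point of that set it is tangent to the stratum through the point. If $X^0\ne\emptyset$, there is a constant $C$ such that, for $j\ge1$ and $X^{j-1}\subset A\subset X^j$, every tangent $L$-Lipschitz field on $A$ extends to a tangent $CL$-Lipschitz field on $X^j$. See [18] and [24, Thm. 2.6] for existence, and [17, Prop. 1.5] for the extension property.

**(B) Quasiconvex decomposition** [25]. A compact semialgebraic set is a finite union of compact *quasiconvex* sets. In such a set, any two points $p,q$ are joined by a path of length at most $C|p-q|$.

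**(C) Whitney extension** [26, Ch. VI]. Let $E$ be compact, and let $w$ be a Lipschitz vector field on $E$ with $|\langle w(p),q-p\rangle|\le C|p-q|^2$ for all $p,q\in E$. Then some $\Psi\in C^{1,1}$ satisfies $\Psi=0$ and $\nabla\Psi=w$ on $E$.

### 5.1. Correcting a Gradient

**Lemma 3.** *Let $X$ be stratified as in (A), with $X^0\neq\emptyset$, and let $v$ be a Lipschitz vector field on $X$. Take finitely many distinct points $p_i\in X$ and functions $g_i$ that are $C^2$ near $p_i$. Then there is $V\in C^{1,1}$ such that $\nabla V-v$ is tangent on $X$, and $V=g_i$ on a neighborhood of $p_i$ in its stratum.*

*Proof.* Let $\Pi_p$ be the orthogonal projection onto the tangent space of the stratum at $p$, and let $X^{-1}=\emptyset$.

*Step 1: Normal parts are Lipschitz.* Suppose that $u$ is Lipschitz on $X^j$ and tangent on $X^{j-1}$. We claim that $w=(I-\Pi)u$ is Lipschitz on $X^j$. The set $X^0$ is finite, so assume $j\ge1$, and put $\delta(p)=\operatorname{dist}(p,X^{j-1})$.

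Take $p,q\in X^j\setminus X^{j-1}$ and a unit tangent vector $\tau$ at $p$. The field that equals $\delta(p)\tau$ at $p$ and zero on $X^{j-1}$ is tangent and $1$-Lipschitz. Extending it by (A) and evaluating at $q$ gives $|(I-\Pi_q)\tau|\le C|p-q|/\delta(p)$. The two tangent spaces have equal dimension, so
$$\|\Pi_p-\Pi_q\|\le C|p-q|/\delta(p).$$

Next, extend $u|_{X^{j-1}}$ to a tangent Lipschitz field on $X^j$, and subtract the extension from $u$. The difference $e$ has some Lipschitz constant $L$, vanishes on $X^{j-1}$, and satisfies $w=(I-\Pi)e$. Since $|e(p)|\le L\delta(p)$,
$$|w(p)-w(q)|\le|e(p)-e(q)|+\|\Pi_p-\Pi_q\|\,|e(p)|\le(1+C)L|p-q|.$$
If instead $q\in X^{j-1}$, then $w(q)=0$ and $|w(p)|\le L|p-q|$. This proves the claim.

*Step 2: Adding one piece.* Let $A$ be compact with $X^{j-1}\subset A\subset X^j$, and let $Q\subset X^j$ be compact and quasiconvex. Suppose that $V\in C^{1,1}$ and that $u=\nabla V-v$ is tangent on $A$. By Step 1, $w=(I-\Pi)u$ is Lipschitz on $X^j$, and it vanishes on $A$.

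We check the hypothesis of (C) on $A\cup Q$. It is trivial when $p\in A$. When $q\in A$, it follows from $|w(p)|=|w(p)-w(q)|$. When $p,q\in Q$, join them in $Q$ by a Lipschitz path $\sigma$ of length at most $C|p-q|$. For almost every parameter value, $\sigma'$ is tangent to the stratum containing $\sigma$, as one sees at density points of the preimage of each stratum. Thus $\langle w(\sigma),\sigma'\rangle=0$ almost everywhere, and
$$|\langle w(p),q-p\rangle|=\Big|\int\langle w(p)-w(\sigma),\sigma'\rangle\Big|\le \operatorname{Lip}(w)\,C^2|p-q|^2.$$
Replace $V$ by $V-\Psi$, with $\Psi$ from (C). The values of $V$ on $A\cup Q$ are unchanged, and $\nabla V-v$ is now tangent on $A\cup Q$.

*Step 3: Covering $X$.* Start with $V=0$ and treat $j=0,1,\dots$ in turn, beginning each stage with $A=X^{j-1}$.

First, treat the points $p_i\in X^j\setminus X^{j-1}$ one at a time. Replace $V$ by $\chi g_i+(1-\chi)V$, where the smooth cutoff $\chi$ equals one near $p_i$ and is supported in a small ball disjoint from $A$. Choose a compact quasiconvex neighborhood $Q$ of $p_i$ in its stratum, so small that $\chi=1$ on $Q$ and $Q$ contains no other prescribed point. Apply Step 2 and add $Q$ to $A$.

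Then apply Step 2 to each piece of $X^j$ supplied by (B), enlarging $A$ each time. No operation changes the values of $V$ on the current $A$, so the prescribed values persist. ∎

### 5.2. Differentiating Along Tangent Fields

Fix a closed ball $B\subset\mathbb R^n$, and partition it into finitely many semialgebraic $C^2$ cells $Z$ on which $f$ is $C^2$. Some coordinate projection $\pi$ maps $Z$ diffeomorphically onto an open set. Hence $g_Z=f\circ(\pi|_Z)^{-1}\circ\pi$ is a $C^2$ semialgebraic extension of $f|_Z$ to the open set $U_Z=\pi^{-1}(\pi(Z))$.

Choose a nonzero polynomial $P$ that vanishes on $\partial B$, on all cells of dimension less than $n$, and on all the boundaries $\partial U_Z$. The set $\Omega=B\cap\{P\neq0\}$ is open, dense, and of full measure in $B$. Define a $C^2$ function $F_Z$ on $\Omega$ by
$$F_Z=f-g_Z\ \text{ on }\Omega\cap U_Z,\qquad F_Z=0\ \text{ on }\Omega\setminus U_Z.$$
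By the Łojasiewicz inequality [20, Prop. 2.6.4], for large $N$ each $G_Z=P^NF_Z$ extends continuously by zero to $B$ and has bounded gradient on $\Omega$.

Let $X\subset\mathbb R^{n+1}$ be the union of $B\times\{0\}$ and the graphs over $B$ of $P$ and all the $G_Z$. Stratify $X$ by (A) so that each graph, each $Z\times\{0\}$, and some single point are unions of strata. The strata in $B\times\{0\}$ partition $B$. Let $\nabla_Sf(x)$ denote the gradient of $f$ along the stratum through $x$. By the semialgebraic Sard theorem, the set
$$\Lambda=\{f(x):x\in B,\ \nabla_Sf(x)=0\}\tag{4}$$
is finite.

A tangent Lipschitz field on $X$ has zero last component on $B\times\{0\}$, so it restricts to a vector field on $B$. We call these restrictions *admissible*.

**Lemma 4.** *If $u$ is admissible, then $\langle u,\nabla_Sf\rangle$ is continuous on $B$ and equals $\langle u,\nabla f\rangle$ on $\Omega$.*

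*Proof.* Let $u$ be the restriction of $\tilde u$, and let $G$ be $P$ or one of the $G_Z$. For $y\in\Omega$, the stratum through $(y,G(y))$ lies in the graph of $G$. Therefore $\tilde u(y,G(y))$ is orthogonal to $(\nabla G(y),-1)$, and
$$|\langle u(y),\nabla G(y)\rangle|=\big|\big\langle\tilde u(y,0)-\tilde u(y,G(y)),\,(\nabla G(y),-1)\big\rangle\big|\le C|G(y)|.$$
Applying the quotient rule to $F_Z=G_Z/P^N$ gives
$$|\langle u,\nabla F_Z\rangle|\le C'|F_Z|\quad\text{on }\Omega.\tag{5}$$

Now let $x\in Z$, and let $y\to x$ within $\Omega$. Then $F_Z(y)\to0$, so (5) gives
$$\langle u(y),\nabla f(y)\rangle\to\langle u(x),\nabla g_Z(x)\rangle=\langle u(x),\nabla_Sf(x)\rangle.$$
The last equality holds because $u(x)$ is tangent to a stratum contained in $Z$. These limits exist at every point of $B$, and $\Omega$ is dense, so they define a continuous extension of $\langle u,\nabla f\rangle$. ∎

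*Remark 5.1:* Logarithmic derivative bounds like (5) are central to Parusiński's construction of Lipschitz stratifications [17, 18]. Adding the graphs to $X$ lets us deduce the bound we need directly from (A).

A *test function* is a $W\in C^{1,1}(\mathbb R^n)$ whose gradient is admissible on $B$. For such a function, put $\mathcal LW=\langle\nabla W,\nabla_Sf\rangle$. This is continuous on $B$ by Lemma 4.

**Lemma 5.**

*(i) Test functions separate the points of $B$.*

*(ii) For each $x\in B$, some test function $W$ agrees with $f$ on a neighborhood of $x$ in its stratum. On that neighborhood, $\mathcal LW=|\nabla_Sf|^2$.*

*(iii) For each regular $x\in B$, there are $V\in C^{1,1}(\mathbb R^n)$ and a neighborhood $U$ of $x$ such that $\langle\nabla V,\nabla f\rangle\ge1/2$ on $U\cap\Omega$.*

*Proof.* For (i) and (ii), apply Lemma 3 with $v=0$ and restrict the result to $\mathbb R^n\times\{0\}$. For (i), prescribe different constants at two points. For (ii), prescribe $g_Z$ at $x\in Z$. Since $\nabla W$ is tangent, it equals $\nabla_Sf$ on the resulting neighborhood.

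For (iii), take a field $v$ showing that $x$ is regular, and extend it to a Lipschitz field on $\mathbb R^n$. Apply Lemma 3 to the field $(y,z)\mapsto(v(y),0)$, prescribing the function $\langle v(x),y\rangle$ at $(x,0)$, and restrict as before. Then $u=\nabla V-v$ is admissible. The prescribed values make $u(x)$ normal to the stratum as well as tangent to it, so $u(x)=0$. By Lemma 4, $\langle u,\nabla f\rangle$ tends to zero at $x$. By continuity on $\Omega$, the inequality $\langle v,\nabla f\rangle\ge1$ holds at all nearby points of $\Omega$. Adding these two terms proves (iii). ∎

If $x$ is interior to $B$ and $\nabla_Sf(x)\ne0$, then (ii) and Lemma 4 show that a multiple of $\nabla W$ makes $x$ regular. Thus the values of $f$ at interior critical points belong to $\Lambda$. Since $B$ is arbitrary, this proves Theorem 2(c).

## 6. Changing the Clock

Throughout this section, we consider the restarted iteration with an arbitrary radius $R>|x_1|$. The vectors $m_k$ are bounded by a constant. To absorb the momentum, define
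$$z_k=x_k-\kappa\alpha_km_{k-1},\qquad\kappa=\mu/(1-\mu).$$
Choose $B$ so that its interior contains all possible values of $x_k$, $y_k$, and $z_k$. Let $\beta\in(0,1]$ be a Hölder exponent of $f$ on $B$, taking the given one under the second hypothesis of Theorem 2. Under either hypothesis, $\sum\alpha_k^{2-\beta}=\infty$.

The new clock is
$$h_k=\alpha_k\lambda_k,\qquad t_k=\sum_{j<k}h_j.$$
Almost surely, $y_k\in\Omega$ and $0<h_k\le\alpha_k$ for all $k$. A *window* $[k,l]$ is an interval of indices such that none of the steps $k,\dots,l-1$ is restarted.

### 6.1. Error Estimates

**Lemma 6.** *There is $c>0$ such that, whenever $0\le c\theta\alpha_k^{2-\beta}\le1$,*
$$\mathbb E\big[e^{-\theta h_k}\mid\mathcal F_k\big]\le\exp\big(-c\theta\alpha_k^{2-\beta}/4\big).\tag{6}$$
*Moreover, $t_k\to\infty$ almost surely.*

*Proof.* On any segment in $B$ parallel to a coordinate axis, $f$ is piecewise monotone. By semialgebraicity, the number of pieces is bounded independently of the segment. On a segment of length $2\rho\alpha_k$ in direction $i$, the integral of $|\partial_if|$ is therefore $O(\alpha_k^\beta)$. Fubini's theorem gives
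$$\mathbb E\big[|\nabla f(y_k)|\mid\mathcal F_k\big]\le C\alpha_k^{\beta-1}.$$
By Markov's inequality, there is $c>0$ such that $h_k\ge c\alpha_k^{2-\beta}$ with conditional probability at least $1/2$. Now (6) follows from $\frac12+\frac12e^{-s}\le e^{-s/4}$ for $0\le s\le1$.

Iterating (6) with $\theta=1$ for large $k$ gives $\mathbb E\exp(-\sum_k h_k)=0$. Hence $t_k\to\infty$ almost surely. ∎

**Lemma 7.** *Fix $V\in C^{1,1}(\mathbb R^n)$. Almost surely, for every $\varepsilon>0$, all windows $[k,l]$ with sufficiently large $k$ satisfy*
$$\Big|V(x_l)-V(x_k)+\sum_{j=k}^{l-1}h_j\langle\nabla V(y_j),\nabla f(y_j)\rangle\Big|\le\varepsilon(1+t_l-t_k).\tag{7}$$

*Proof.* For a step that is not restarted, (2) gives
$$z_{j+1}=z_j-h_j\nabla f(y_j)-\alpha_j\zeta_j+\kappa(\alpha_j-\alpha_{j+1})m_j.$$
Both $|z_j-y_j|$ and $|h_j\nabla f(y_j)|$ are $O(\alpha_j)$. Taylor expansion therefore yields
$$V(z_{j+1})-V(z_j)=-h_j\langle\nabla V(y_j),\nabla f(y_j)\rangle-\alpha_j\langle\nabla V(z_j),\zeta_j\rangle+O(\alpha_j^2)+O(\alpha_j-\alpha_{j+1}).$$
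The last error telescopes to $O(\alpha_k)$. Replacing $z$ by $x$ at the two ends of the window costs another $O(\alpha_k)$.

It remains to bound sums of $e_j$, where $e_j$ is either $\alpha_j^2$ or $\pm\alpha_j\langle\nabla V(z_j),\zeta_j\rangle$. In each case, for $\theta>0$,
$$\mathbb E\big[e^{2\theta e_j}\mid\mathcal F_j\big]\le\exp\big(C(\theta+\theta^2)\alpha_j^2\big).$$
For the noise term, this is Hoeffding's lemma.

Fix $\varepsilon>0$ and put $\theta=\alpha_k^{-\beta/2}$. For large $k$ and all $j\ge k$, we have $2\varepsilon c\theta\alpha_j^{2-\beta}\le1$ and $C(1+\theta)\alpha_j^\beta\le\varepsilon c/2$. The Cauchy–Schwarz inequality and (6), applied with $2\varepsilon\theta$, then give
$$\mathbb E\big[e^{\theta(e_j-\varepsilon h_j)}\mid\mathcal F_j\big]\le1.$$
By the maximal inequality for nonnegative supermartingales,
$$\mathbb P\Big(\sup_{l\ge k}\sum_{j=k}^{l-1}(e_j-\varepsilon h_j)\ge\varepsilon\Big)\le\exp\big(-\varepsilon\alpha_k^{-\beta/2}\big).$$
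The right side is summable in $k$. Apply the Borel–Cantelli lemma for each rational $\varepsilon>0$, and combine the error terms. ∎

*Remark 6.1:* The discretization error per step is $O(\alpha_k^2)$, while the clock advances by at least a multiple of $\alpha_k^{2-\beta}$ with probability at least $1/2$. The accumulated error need not be finite. It only needs to be small compared with the elapsed time.

### 6.2. Limit Curves

By Lemma 5 and the Lindelöf property, we can choose a countable family $\mathcal W$ of test functions that separates the points of $B$. We can also arrange that $B$ is covered by countably many subsets $S_m$, each relatively open in a stratum, with $f=W_m$ on $S_m$ for some $W_m\in\mathcal W$. Similarly, choose countably many pairs $(U,V)$ from Lemma 5(iii) whose open sets $U$ cover the regular points of $B$.

From now on, fix an outcome for which $t_k\to\infty$, all $y_k$ lie in $\Omega$, and Lemma 7 holds for all these functions. Such outcomes have probability one.

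Consider windows $[k_i,l_i]$ with $k_i\to\infty$ and durations $T_i=t_{l_i}-t_{k_i}\le2$. Define step functions on $[0,2]$ by
$$\varphi_i(s)=x_j\quad\text{when}\quad t_j\le t_{k_i}+\min(s,T_i)<t_{j+1}.$$

**Lemma 8.** *Along a subsequence, $T_i\to T$ and $\varphi_i$ converges uniformly to a continuous curve $\varphi$, with $x_{k_i}\to\varphi(0)$ and $x_{l_i}\to\varphi(T)$. If $f(\varphi(T))\ge f(\varphi(0))$, then $\varphi$ is constant. If in addition $T>0$, then $f(\varphi(0))\in\Lambda$.*

*Proof.* Let $W\in\mathcal W$. Since $\mathcal LW$ is uniformly continuous on $B$, equation (7) gives
$$W(\varphi_i(s))=W(\varphi_i(0))-\int_0^{\min(s,T_i)}\mathcal LW(\varphi_i(r))\,dr+o(1),$$
uniformly in $s$. The integrands are uniformly bounded. By the Arzelà–Ascoli theorem and a diagonal argument, we may assume that $T_i\to T$ and that every $W\circ\varphi_i$ converges uniformly to a continuous function.

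The map $x\mapsto(W(x))_{W\in\mathcal W}$ is a continuous injection of the compact set $B$ into a metrizable product space. Its inverse is therefore uniformly continuous on the image. Hence $\varphi_i$ converges uniformly to a continuous curve $\varphi$, and
$$W(\varphi(s))=W(\varphi(0))-\int_0^{\min(s,T)}\mathcal LW(\varphi(r))\,dr\qquad(W\in\mathcal W).\tag{8}$$
In particular, $\varphi$ is constant on $[T,2]$, so $x_{l_i}=\varphi_i(2)\to\varphi(T)$.

Let $\psi=f\circ\varphi$ on $[0,T]$, and let $E_m=\{s\in[0,T]:\varphi(s)\in S_m\}$. On $E_m$, the function $\psi$ agrees with the $C^1$ function $W_m\circ\varphi$, whose derivative there is $-|\nabla_Sf(\varphi(s))|^2$. Call $s$ *exceptional* if it belongs to some $E_m$ without being a limit of points of $E_m$ from the right. There are only countably many exceptional points. Taking difference quotients within $E_m$ shows that, for every other $s$,
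$$\psi\ge\psi(s)\text{ just to the right of }s\quad\Longrightarrow\quad\nabla_Sf(\varphi(s))=0.\tag{9}$$

Suppose that $\psi(s_0)<\psi(s_1)$ for some $s_0<s_1$. For each level strictly between these values, consider the last time in $[s_0,s_1]$ at which $\psi$ equals that level. By (9), either this time is exceptional or the level belongs to $\Lambda$. That accounts for only countably many levels, a contradiction. Thus $\psi$ is nonincreasing.

If $\psi(T)\ge\psi(0)$, then $\psi$ is constant. By (9), $\nabla_Sf(\varphi(s))=0$ for all but countably many $s\in[0,T]$. Equation (8) then makes every $W\circ\varphi$ constant, so $\varphi$ is constant. If $T>0$, a nonexceptional time exists, and so $f(\varphi(0))\in\Lambda$. ∎

### 6.3. Proof of Theorem 2

*Late windows cannot climb.* We claim that, for any $c_1<c_2$, no window $[k,l]$ with sufficiently large $k$ satisfies $f(x_k)\le c_1$ and $f(x_l)\ge c_2$. After increasing $c_1$ slightly, we may assume $c_1\notin\Lambda$.

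Suppose that such windows exist with $k_i\to\infty$. Move $k_i$ to the last index of its window at which $f\le c_1$. The steps tend to zero, so $f(x_{k_i})\to c_1$. If the duration exceeds one, shorten the window to end at the first index where the elapsed time is at least one. Passing to a subsequence, either all the windows were shortened or none were.

The limit curve satisfies $f(\varphi(T))\ge c_1=f(\varphi(0))$, so it is constant by Lemma 8. If the windows were not shortened, this contradicts $f(\varphi(T))\ge c_2$. If they were, then $T=1$ and $c_1\in\Lambda$, again a contradiction. The claim follows.

*Restarts stop under the hypothesis of (b).* Take $c_1=f(x_1)$, and choose $c_2$ strictly between $c_1$ and $\min_{|x|=R}f$. Between consecutive restarts lies a window that begins at the point $x_1$ and ends within $O(\alpha_l)$ of the sphere $|x|=R$. Late windows of this kind contradict the claim. Hence there are only finitely many restarts.

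*The values converge.* Whenever there are finitely many restarts, the claim rules out $\liminf f(x_k)<\limsup f(x_k)$.

*Accumulation points are critical.* Still assuming finitely many restarts, suppose that $x_{k_i}\to x^*$ with $x^*$ regular. Take one of the chosen pairs $(U,V)$ with $x^*\in U$. Since $t_k\to\infty$, there is a first index $l_i$ with $t_{l_i}-t_{k_i}\ge1$. These windows have $T=1$.

The values $f(x_k)$ converge, so Lemma 8 shows that the limit curve is constantly $x^*$. For large $i$, every $y_j$ in the window therefore lies in $U\cap\Omega$. Equation (7) gives
$$V(x_{l_i})-V(x_{k_i})\le-\tfrac12+o(1).$$
Both endpoints tend to $x^*$, so the left side tends to zero. This contradiction completes the proof of (b).

Finally, drive the ordinary and restarted iterations with the same random variables. On the event $\sup_k|x_k|\le R$, they coincide and no restart occurs. Taking the union over integers $R>|x_1|$ proves (a). ∎

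## 7. Examples: Polynomials of Any Degree

We now show that repeated roots create no spurious critical points for the natural objectives with real targets. Identify a real monic polynomial $p$ of degree $d$ with its coefficients in $\mathbb R^d$. Given real numbers $\tau$ and $\tau_1<\dots<\tau_d$, define
$$L_{\rm one}(p)=\frac12\min_i|r_i-\tau|^2,\qquad L_{\rm all}(p)=\frac12\min_{\sigma}\sum_i|r_{\sigma(i)}-\tau_i|^2,$$
where $\sigma$ ranges over permutations. Both are root objectives. The first asks for a collision at a prescribed time, and the second prescribes all the roots.

**Theorem 9.** *Let $0<\gamma\le d/(2d-1)$, and let the initial polynomial $p_1$ be arbitrary.*

*(a) For $f=L_{\rm one}$, almost surely on bounded runs of (2), $L_{\rm one}(p_k)\to0$.*

*(b) For $f=L_{\rm all}$ and every sufficiently large $R$, the restarted iteration converges almost surely to $\prod_i(t-\tau_i)$.*

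*Proof.* By Theorem 2 with $\beta=1/d$, it suffices to show that every point with positive objective value is regular. For (b), note that $L_{\rm all}(p)\to\infty$ as $|p|\to\infty$, so the hypothesis on $R$ holds for large $R$.

For (a), the polynomial $e^{ds}p(\tau+e^{-s}(t-\tau))$ has roots $\tau+e^s(r_i-\tau)$. This dilation multiplies $L_{\rm one}$ by $e^{2s}$. Its generator $v(p)=d\cdot p-(t-\tau)p'$ is a smooth field on coefficient space, and $\langle v,\nabla L_{\rm one}\rangle=2L_{\rm one}$ almost everywhere. A multiple of $v$ therefore makes each point with $L_{\rm one}>0$ regular.

For (b), write $r_j=a_j+\mathrm ib_j$ with $a_1\le\dots\le a_d$. The rearrangement inequality gives
$$L_{\rm all}=\frac12\sum_j(a_j-\tau_j)^2+\frac12\sum_jb_j^2.\tag{10}$$
Outside a null set, the roots are simple and only conjugate roots share a real part. There we may differentiate (10) with a fixed labeling. We also use that the coefficients of pairwise coprime monic factors are smooth local coordinates, since the Jacobian of multiplication is, up to sign, a product of nonzero resultants. Consider three cases.

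*A nonreal root.* Locally, separate the factor whose roots lie near the roots in the open upper half-plane, together with its conjugate. Translate the roots of this factor upward at unit speed, and their conjugates downward. This is a smooth field that fixes all real parts. It increases (10) at a rate bounded away from zero.

*A real root of multiplicity $m\ge2$.* Locally write $p=qg$, where the real monic factor $q$ contains the $m$ nearby roots. Use the smooth field $\dot q=q''/2$, $\dot g=0$. Differentiating $q(r_i)=0$ gives the classical motion of zeros under the heat flow (see e.g. [27]),
$$\dot r_i=-\sum_{j\ne i}\frac1{r_i-r_j},$$
with indices running over the roots of $q$. Substituting this into the derivative of (10) and pairing terms gives
$$\dot L_{\rm all}=\sum_{i<j}\frac{(\tau_i-\tau_j)(a_i-a_j)-(a_i-a_j)^2+(b_i-b_j)^2}{|r_i-r_j|^2}.$$
On a small enough neighborhood, $|a_i-a_j|\le\frac12|\tau_i-\tau_j|$. The two differences are never of opposite sign, so $(\tau_i-\tau_j)(a_i-a_j)\ge2(a_i-a_j)^2$. Every summand is thus at least one, and the point is regular.

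*Only simple real roots.* The ordered roots are smooth local coordinates. The gradient of (10) vanishes only when $r_i=\tau_i$ for all $i$. ∎

*Remark 7.1:* The proof of (a) uses only homogeneity under dilation about $\tau$. It therefore also covers the objective $\frac12|t^+-\tau|^2$ used in [14] for monic quadratics with a real target, where $t^+=\max_i\operatorname{Re}r_i+\mathrm i\max_i\operatorname{Im}r_i$.

*Remark 7.2:* Suppose that the coefficients depend on physical parameters through a $C^2$ semialgebraic submersion. The fields above then pull back through the pseudoinverse of its Jacobian. Hence either objective tends to zero almost surely on bounded runs in those parameters.

## 8. Conclusions and Future Work

With a random perturbation on the scale of the step, clamping the gradient norm suffices to pass through or slide along the singularities of any continuous semialgebraic objective. On bounded runs, the only further requirement is that the power-law steps decay slowly enough. Clamping slows the clock, and the threshold $1/(2-\beta)$ is the point beyond which that clock can stop at a finite time. For real monic polynomials of any degree with distinct real targets, the restarted method converges globally.

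Several questions remain open. We do not know whether the perturbation can be removed, and we prove convergence of the full sequence of iterates only in Theorem 9(b). Our results do not cover roots escaping to infinity, Adam, or separate clamping of the rows of a root Jacobian. The last two can change the direction of the gradient, and Remark 3.2 shows that such changes can stop all motion along a barrier.
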